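# A Short Proof of the Learning Rate of the Neural Network Equivalent Model

Claude

*Autonomous unpublished manuscript*

This note gives a new proof of the generalization bound of Yu, Han, Tang and Wu [1], and has five parts. Appendix A states the theorem and discusses earlier work. Appendix B proves a sampling inequality from Plancherel's theorem, and Appendix C deduces the theorem from it. Appendix D proves the only property of minimal energy points that is used. Appendix E, which is not part of the proof, shows why the size of the input ball has to be specified.

## Appendix A The model and the main theorem

Let $d\ge2$ and $X=\{x\in\mathbb R^d:|x|\le1/2\}$. The samples $D=\{(x_i,y_i)\}_{i=1}^m$, $m\ge2$, are drawn independently from a distribution $\rho$ on $X\times\{-1,1\}$ with marginal $\rho_X$. Write
$$\mathcal R(f)=\mathbf P[f(x)\ne y],\qquad \mathcal E(f)=\mathbf E(1-yf(x))_+,\qquad \mathcal E_D(f)=\frac1m\sum_{i=1}^m(1-y_if(x_i))_+.$$
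The Bayes rule is $f_c=\operatorname{sgn}\eta$, where $\eta(x)=\mathbf E[y\mid x]$ and $\operatorname{sgn}0=1$. Let $D_{\rho_X}<\infty$ be the norm of the identity map $L^2(X)\to L^2_{\rho_X}$. The Sobolev space $W_2^r$ consists of the restrictions to $X$ of functions in $H^r(\mathbb R^d)$, with the quotient norm.

The inner weights $\alpha_1,\dots,\alpha_n\in\mathbb S^{d-1}$ minimize the Riesz energy $\sum_{i\ne j}|\alpha_i-\alpha_j|^{-\tau}$, where $\tau\ge d-1$. Put $h=1/\ell$ and $b_k=-1/2+kh$ for $1\le k\le\ell$. The model is
$$\sigma_{jk}(x)=\sigma(\alpha_j\cdot x-b_k),\qquad \mathcal H=\operatorname{span}\{\sigma_{jk}\},\qquad f_D\in\arg\min_{f\in\mathcal H}\mathcal E_D(f).\tag{A1}$$
We allow any Borel activation satisfying
$$|\sigma|\le B,\qquad |\sigma(t)-\mathbf 1_{t\ge0}|\le Bh\quad\text{for }|t|\ge h.\tag{A2}$$
This includes the rescaled bounded sigmoids $\phi_K$ of [1, 2]. For these, the second quantity is at most $m^{-2/(2r+d)}$, which is $O(h^2)$ for the parameters below.

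**Theorem 1.** Let $0\le r\le(d+1)/2$, and let $f_\rho\in W_2^r$ minimize $\mathcal E$ over all measurable functions. Suppose that $n\sim\ell^{d-1}$ and $n\ell\sim(m/\log m)^{d/(2r+d)}$. For $\theta\in(0,1)$, with confidence at least $1-\theta$, every minimizer $f_D$ satisfies
$$\mathcal R(\operatorname{sgn}f_D)-\mathcal R(f_c)\le C\big(1+\|f_\rho\|_{W_2^r}\big)D_{\rho_X}\Big(\frac m{\log m}\Big)^{-\frac r{2r+d}}\log\frac4\theta.\tag{A3}$$

Throughout, $C$ and $c$ are positive constants depending only on $d,r,\tau,B$ and the constants implied by $\sim$.

The supplementary file of [1], from which we work, proves Theorem 1 without restating it. The statement above is the conclusion of that proof, with two conventions made explicit.

- **The target.** The inequality $\mathcal R(\operatorname{sgn}f)-\mathcal R(f_c)\le\mathcal E(f)-\mathcal E(f_\rho)$, on which [1] relies, forces $f_\rho$ to minimize $\mathcal E$. The last displayed estimate of that proof is (C4) below, and we also obtain it with the regression function $\eta$ in place of $f_\rho$. We do not claim (A3) from smoothness of $\eta$ alone.
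- **The ball.** The supplementary file does not give the radius of the input ball, while [2] works on the unit ball. With the unit ball and thresholds in $[-1/2,1/2]$, the bound (A3) is false (Appendix E). We take radius $1/2$, so that the thresholds span exactly the range of $\alpha_j\cdot x$. By scaling, this is the same as the unit ball with thresholds in $[-1,1]$.

In [1], the theorem is derived from the approximation and covering number estimates of [2] and the oracle inequality of [3]. The hard part is the approximation estimate. It rests on Petrushev's theorem [4], which is proved with Gegenbauer expansions and spherical cubature. In [5], that theorem is extended to quasi-uniform directions by replacing the cubature estimates in its proof. Spherical harmonics give rates for $\mathrm{ReLU}^k$ features in [6]. In [7, 8], ridge integrals for particular smooth activations are discretized by cubature and Poisson summation. The results of [5–8] also reach smoothness orders outside the range of Theorem 1.

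Compared with these works, we need no ridge representation, orthogonal expansion or cubature rule. We estimate the residual of one regularized least-squares problem, which bounds both the approximation error and the size of the approximant. For the sample error, the only result we quote is the Vapnik–Chervonenkis inequality for half-spaces.

Several of the ideas are classical. Arguing with functions orthogonal to the features goes back to Cybenko [9]. The Fourier slice identity comes from tomography [10] and is used for network approximation in [11]. The maximal function estimates are of Plancherel–Pólya and Peetre type [12], and sampling inequalities are applied to regularized least squares in [13].

The energy enters only through the following lemma, which is proved in Appendix D. Theorem 1 holds for any directions with this property.

**Lemma 1.** Every point of $\mathbb S^{d-1}$ lies within $Cn^{-1/(d-1)}\le Ch$ of some $\alpha_j$.

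## Appendix B A sampling inequality

Functions on $X$ are extended by zero. We write
$$\hat u(\xi)=\int u(x)e^{-i\xi\cdot x}dx,\qquad \|G\|_*^2=\int_{\mathbb R^d}|G(\xi)|^2(1+|\xi|)^{-d-1}d\xi.$$
The features with direction $\alpha_j$ control $\hat u$ along the ray through $\alpha_j$. Inside a ball of radius about $1/h$, these rays are dense enough to control $\hat u$ everywhere. Outside it, they are far enough apart to be controlled by $\|u\|_2$.

**Lemma 2.** For real $u\in L^2(X)$ and $c_{jk}=\int_Xu\,\sigma_{jk}\,dx$,
$$\|\hat u\|_*^2\le Ch^{d+1}\|u\|_2^2+Ch^d\sum_{j,k}c_{jk}^2.$$

*Proof.* Passing to a maximal $h$-separated subset of the directions preserves the covering radius $Ch$. We may therefore assume $|\alpha_i-\alpha_j|\ge h$ for $i\ne j$. Put
$$U=\hat u,\qquad F(\xi)=U(\xi)-U(0)e^{i|\xi|/2},\qquad M(\xi)=\sup_{|z|\le1}\big(|U|+|\nabla U|\big)(\xi+z).$$
Since $u$ is real, $F(\xi)-\overline{F(-\xi)}=-2iU(0)\sin(|\xi|/2)$. As $\|1\|_*<\infty$, this gives $|U(0)|\le C\|F\|_*$, and hence $\|U\|_*\le C\|F\|_*$.

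Multiplying $u$ by a smooth cutoff equal to $1$ on $X$ shows that $U=U*\kappa$ for a fixed Schwartz function $\kappa$. Hence $M\le|U|*\Psi$, where $\Psi(v)=\sup_{|z|\le1}(|\kappa|+|\nabla\kappa|)(v+z)$ decreases rapidly. Translation by $v$ multiplies $\|\cdot\|_*$ by at most $(1+|v|)^{(d+1)/2}$. Minkowski's inequality now yields
$$\|M\|_2\le C\|u\|_2,\qquad |U(0)|+\|U\|_*+\|M\|_*\le C\|F\|_*.\tag{B1}$$

Let $\varepsilon>0$ be a small constant and $T=\varepsilon/h$. The constants $C$ in the three steps below do not depend on $\varepsilon$. We may assume $h\le\varepsilon^2$, since otherwise the lemma follows from $\|U\|_*\le C\|u\|_2$.

*Step 1: one ray.* Fix $j$, and let $p(s)$ be the integral of $u$ over the hyperplane $\alpha_j\cdot x=s$. Let $P(b)=\int_b^{1/2}p$ for $|b|\le1/2$, and $P(b)=0$ otherwise. By Fubini's theorem,
$$\hat p(t)=U(t\alpha_j),\qquad -it\hat P(t)=F(t\alpha_j)\quad(t>0),\qquad c_{jk}=\int p(s)\sigma(s-b_k)\,ds.$$
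For $b_k-h<b\le b_k$, condition (A2) gives
$$|P(b)-c_{jk}|\le(B+1)\int_{b-2h}^{b+2h}|p|+Bh\|p\|_1.$$
By Young's inequality, $\|P\|_2^2\le Ch\sum_kc_{jk}^2+Ch^2\|p\|_2^2$. Since $p$ and $P$ are real, Plancherel's theorem turns this into
$$Q_j:=\int_0^\infty|F(t\alpha_j)|^2\frac{dt}{t^2}\le Ch\sum_kc_{jk}^2+Ch^2\int_0^\infty|U(t\alpha_j)|^2dt<\infty.$$
Now $h^2\int_0^T|U(t\alpha_j)|^2dt\le2\varepsilon^2Q_j+2\varepsilon h|U(0)|^2$. For small $\varepsilon$ we absorb the term in $Q_j$ and obtain
$$Q_j\le Ch\sum_kc_{jk}^2+C\varepsilon|U(0)|^2+Ch^2\int_T^\infty|U(t\alpha_j)|^2dt.\tag{B2}$$

*Step 2: the rays are separated beyond radius $T$.* For $t,t'\ge T$ and $i\ne j$,
$$|t\alpha_i-t'\alpha_j|^2=(t-t')^2+tt'|\alpha_i-\alpha_j|^2\ge\varepsilon^2.$$
The cylinders $\{t\alpha_j+z:t>T,\ z\perp\alpha_j,\ |z|<\varepsilon/2\}$ are therefore disjoint. Integrating $M^2$ over them gives
$$\sum_j\int_T^\infty|U(t\alpha_j)|^2dt\le C\varepsilon^{1-d}\|M\|_2^2.\tag{B3}$$

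*Step 3: the rays are dense within radius $T$.* Partition the sphere into the sets $V_j$ of points nearest to $\alpha_j$. Each $V_j$ lies within $Ch$ of $\alpha_j$ and so has area at most $Ch^{d-1}$. Since $F-U$ is radial, the mean value theorem gives
$$|F(t\omega)|\le|F(t\alpha_j)|+C\varepsilon M(t\omega)\qquad(\omega\in V_j,\ 0\le t\le T).$$
Square this and integrate in polar coordinates, using $t^{d-1}(1+t)^{-d-1}\le t^{-2}$. On $|\xi|>T$, use $|F|\le|U|+|U(0)|$. The result is
$$\|F\|_*^2\le Ch^{d-1}\sum_jQ_j+C\varepsilon^2\|M\|_*^2+CT^{-d-1}\|u\|_2^2+CT^{-1}|U(0)|^2.$$
Insert (B1)–(B3), and recall that $nh^{d-1}\le C$ and $T^{-1}\le\varepsilon$. We find
$$\|F\|_*^2\le Ch^d\sum_{j,k}c_{jk}^2+C\varepsilon^{-d-1}h^{d+1}\|u\|_2^2+C\varepsilon\|F\|_*^2.$$
Fix $\varepsilon$ small enough to absorb the last term, and apply (B1). ∎

## Appendix C Proof of Theorem 1

Let $\pi f=\max\{-1,\min\{1,f\}\}$. For $y=\pm1$,
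$$(1-yf)_+=(1-y\,\pi f)+(-1-yf)_+.\tag{C1}$$
Thus truncation increases neither $\mathcal E$ nor $\mathcal E_D$, and the minimizer $f_\rho$ satisfies $yf_\rho(x)\ge-1$ almost surely. Zhang's comparison inequality [14] takes one line:
$$\mathcal R(\operatorname{sgn}f)-\mathcal R(f_c)=\int_{\operatorname{sgn}f\ne f_c}|\eta|\,d\rho_X\le\int\eta\,(f_c-\pi f)\,d\rho_X=\mathcal E(\pi f)-\mathcal E(f_c).\tag{C2}$$

We first decompose the error. For a fixed $f_0\in\mathcal H$, let $Z=(-1-yf_0(x))_+$, let $\bar Z$ be its sample mean, and put
$$\Delta=\sup_{f\in\mathcal H}|\mathcal E(\pi f)-\mathcal E_D(\pi f)|.$$

**Lemma 3.** If $g\in L^2(X)$ and $yg(x)\ge-1$ almost surely, then
$$\mathcal E(\pi f_D)-\mathcal E(g)\le2D_{\rho_X}\|f_0-g\|_2+(\bar Z-2\mathbf EZ)+2\Delta.$$

*Proof.* By (C1) and the minimality of $f_D$,
$$\mathcal E(\pi f_D)\le\mathcal E_D(f_0)+\Delta=\mathcal E_D(\pi f_0)+\bar Z+\Delta\le\mathcal E(f_0)-\mathbf EZ+\bar Z+2\Delta.$$
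Each of $\mathcal E(f_0)-\mathcal E(g)$ and $\mathbf EZ$ is at most $\mathbf E|f_0-g|\le D_{\rho_X}\|f_0-g\|_2$. ∎

Next, Lemma 2 bounds the approximation error.

**Lemma 4.** Let $0\le r\le(d+1)/2$ and $g\in W_2^r$. There is an $f_0\in\mathcal H$ with
$$\|g-f_0\|_2\le Ch^r\|g\|_{W_2^r},\qquad \sup_X|f_0|\le Ch^{r-(d+1)/2}\|g\|_{W_2^r}.$$

*Proof.* Choose $f_0=\sum a_{jk}\sigma_{jk}$ to minimize $J=\|g-f_0\|_2^2+h\sum a_{jk}^2$, and let $u=g-f_0$ on $X$. The normal equations read $c_{jk}=ha_{jk}$. They give $\int_Xug=J$ and, by Lemma 2, $\|\hat u\|_*^2\le Ch^{d+1}J$.

Apply $v^{-2r}\le1+v^{-d-1}$ with $v=h(1+|\xi|)$. Then
$$\int|\hat u|^2(1+|\xi|)^{-2r}d\xi\le h^{2r}\big(\|\hat u\|_2^2+h^{-d-1}\|\hat u\|_*^2\big)\le Ch^{2r}J.$$
Pairing $u$ with an extension of $g$ and using the Cauchy–Schwarz inequality on the Fourier side, we get
$$J=\int_Xug\le Ch^r\sqrt J\,\|g\|_{W_2^r}.$$
Both claims follow, since $\|u\|_2\le\sqrt J$ and $|f_0|\le B\sqrt{n\ell}\,\sqrt{J/h}$. ∎

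It remains to bound the two sample terms.

**Lemma 5.** Let $N=n\ell$ and $S=\sup_X|f_0|$. With confidence at least $1-\theta$,
$$\bar Z-2\mathbf EZ\le\frac Sm\log\frac2\theta,\qquad \Delta\le C\Big(\frac{N\log m+\log(4/\theta)}m\Big)^{1/2}.$$

*Proof.* The first bound is trivial if $S=0$. Otherwise $0\le Z/S\le1$, so $\mathbf Ee^{Z/S}\le1+2\mathbf EZ/S\le e^{2\mathbf EZ/S}$. Markov's inequality for $e^{m\bar Z/S}$ gives the first bound with confidence $1-\theta/2$.

Let $\nu_m$ be the empirical measure of $m$ independent samples from a law $\nu$ on $\mathbb R^N$. Let $A$ range over the sets $\{v:a\cdot v<t\}$, with $a\in\mathbb R^N$ and $t\in\mathbb R$. The Vapnik–Chervonenkis inequality [15, Theorem 12.5 and Chapter 13] states that
$$\mathbf P\Big[\sup_A|\nu(A)-\nu_m(A)|>s\Big]\le8(m+1)^{N+1}e^{-ms^2/32}\qquad(s>0).\tag{C3}$$
Take $\nu$ to be the law of $(y\sigma_{jk}(x))_{j,k}$. For $f\in\mathcal H$, each event $\{yf(x)<t\}$ corresponds to such a set $A$, and
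$$1-y\,\pi f(x)=\int_{-1}^1\mathbf 1_{yf(x)<t}\,dt.$$
Hence $\Delta\le2\sup_A|\nu(A)-\nu_m(A)|$, and (C3) gives the second bound with confidence $1-\theta/2$. ∎

*Proof of Theorem 1.* Let $g\in W_2^r$ satisfy $yg(x)\ge-1$ almost surely, and take $f_0$ from Lemma 4. The choice of parameters gives $N\sim h^{-d}$ and $m/\log m\sim h^{-2r-d}$. Therefore
$$\frac{N\log m}m\le Ch^{2r},\qquad \frac Sm\le Ch^r\|g\|_{W_2^r}.$$
Also $D_{\rho_X}\ge1$, because $X$ has volume at most $1$. By Lemmas 3–5, with confidence at least $1-\theta$,
$$\mathcal E(\pi f_D)-\mathcal E(g)\le C\big(1+\|g\|_{W_2^r}\big)D_{\rho_X}\Big(\frac m{\log m}\Big)^{-\frac r{2r+d}}\log\frac4\theta.\tag{C4}$$
Take $g=f_\rho$. Since $\mathcal E(f_\rho)\le\mathcal E(f_c)$, the bound (A3) follows from (C2). ∎

## Appendix D Covering radius of minimal energy points

For $\tau>d-1$, Lemma 1 is known [16], and we include the short argument. The model of [1] also allows $\tau=d-1$. We know of no reference for that case and prove it here. Estimating the potential slightly off the sphere is a familiar device in separation estimates; see [17].

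Put $q=d-1$ and $s=n^{-1/q}$, and assume $n\ge2$. Let $x\in\mathbb S^{d-1}$ be at distance $R>0$ from the configuration. We must show $R\le Cs$. Moving one point to $x$ cannot lower the energy, so
$$\lambda:=\max_i\sum_{j\ne i}|\alpha_i-\alpha_j|^{-\tau}\le\sum_j|x-\alpha_j|^{-\tau}.\tag{D1}$$

### Appendix D.1 The case $\tau>d-1$

Let $\delta$ be the least distance between two of the points. Comparing areas gives $\delta\le Cs$, and shows that at most $C(t/\delta)^q$ points lie within distance $t\ge\delta$ of $x$. If $R\ge\delta$, summing (D1) over dyadic annuli gives
$$\delta^{-\tau}\le\lambda\le C\delta^{-q}R^{q-\tau}.$$
Hence $R\le C\delta\le Cs$. ∎

### Appendix D.2 The case $\tau=d-1$

Assume $R>2s$. We place the sphere in $\mathbb R^d\times\{0\}\subset\mathbb R^{d+1}$, where $|z|^{-q}$ is harmonic away from $0$.

Let $\psi(t)=t^{-q/2}$ for $t\ge s^2$. On $[0,s^2]$, let $\psi$ be the quadratic Taylor polynomial of this function at $s^2$. Then $\psi$ is $C^2$, decreasing, convex and at most $t^{-q/2}$. On $[0,s^2]$ it satisfies $|\psi^{(k)}|\le Cns^{-2k}$ for $k=0,1,2$. Define
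$$V(z)=\sum_j\psi(|z-\alpha_j|^2),\qquad\Lambda=\max_{\mathbb R^{d+1}}V.$$

*Step 1: $\Lambda\le\lambda+Cn$.* Since $\psi$ decreases, the maximum is attained at some $z\in\mathbb R^d$. Let $t_j=|z-\alpha_j|^2$, $I=\{j:t_j\le s^2\}$ and $\mu=|I|$.

The Laplacian of $V$ in the first $d$ variables is nonpositive at $z$. Its $j$th term is $2d\psi'(t_j)+4t_j\psi''(t_j)$. This equals $2|\psi'(t_j)|$ for $j\notin I$ and is $O(ns^{-2})$ for $j\in I$. Thus $\mu\ge1$ and $s^2\sum_j|\psi'(t_j)|\le Cn\mu$. For $i\in I$, convexity of $\psi$ and $\nabla V(z)=0$ give
$$V(\alpha_i)\ge V(z)+\nabla V(z)\cdot(\alpha_i-z)+t_i\sum_j\psi'(t_j)\ge\Lambda-Cn\mu.$$
The terms of $V(\alpha_i)$ with $j\in I$ total at most $Cn\mu$. Consequently,
$$\lambda\ge\Lambda-Cn\mu+\sum_{j\in I\setminus\{i\}}|\alpha_i-\alpha_j|^{-q}\qquad(i\in I).\tag{D2}$$

For $0<t\le s$, the part of the sphere within $s$ of $z$ splits into at most $C(s/t)^q$ sets of diameter at most $t$. By the Cauchy–Schwarz inequality, at least $c\mu^2(t/s)^q-\mu$ ordered pairs $i\ne j$ in $I$ have $|\alpha_i-\alpha_j|\le t$. Hence
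$$\sum_{i,j\in I,\ i\ne j}|\alpha_i-\alpha_j|^{-q}\ge q\int_{s\mu^{-1/q}}^s\big(c\mu^2(t/s)^q-\mu\big)\frac{dt}{t^{q+1}}\ge n\mu^2(c\log\mu-1).$$
Averaging (D2) over $i\in I$ yields $\lambda\ge\Lambda+n\mu(c\log\mu-C)\ge\Lambda-Cn$.

*Step 2: comparison with the uniform potential.* Let $\omega$ be normalized surface measure on $\mathbb S^{d-1}$, and set
$$W(z)=\int\frac{d\omega(y)}{|z-y|^q},\qquad w=\int\frac{d\omega(y)}{(s+|x-y|)^q},\qquad w'=\int\frac{d\omega(y)}{\max\{R/2,|x-y|\}^q}.$$
Near $0$, the distance $|x-y|$ has density $\gamma t^{q-1}+O(t^q)$, where $\gamma>0$ depends only on $d$. Therefore
$$w-w'=\gamma\log(R/s)+O(1).\tag{D3}$$
Since $\psi(t^2)\ge(s+t)^{-q}$, we also have $\Lambda\ge\int V\,d\omega\ge nw$.

Within distance $s$ of the sphere, $W\ge w$ and so $V\le\Lambda W/w$. Outside this neighborhood, $V$ and $W$ are harmonic and vanish at infinity. By the maximum principle, $V\le\Lambda W/w$ everywhere.

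Average this inequality over the boundary of the ball in $\mathbb R^{d+1}$ with center $x$ and radius $R/2$. The function $V$ is harmonic on this ball, so its average is $V(x)$. By Newton's shell theorem, the average of $W$ is $w'$. With (D1) and Step 1, we obtain
$$\Lambda-Cn\le\lambda\le V(x)\le\Lambda w'/w.$$
Thus $w-w'\le Cnw/\Lambda\le C$, and (D3) gives $R\le Cs$. ∎

## Appendix E A counterexample on the unit ball

In this part, $X$ is the unit disc in $\mathbb R^2$ and the thresholds remain in $[-1/2,1/2]$. Let $\rho_X$ be uniform, $\sigma(t)=\mathbf 1_{t\ge0}$ and $r=3/2$. Take $n=\ell\ge4$ even and $m=\lceil\ell^5\log\ell\rceil$. The directions are the vertices of a regular $n$-gon, which minimize the Riesz energy [18, Chapter 2]. Norms are taken with respect to $\rho_X$.

**Proposition 1.** There is a fixed distribution $\rho$ with this marginal and with $f_\rho\in C^\infty$ such that $\mathcal R(\operatorname{sgn}f_D)-\mathcal R(f_c)$ converges in probability to a positive constant as $\ell\to\infty$.

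*Proof.* We begin with a function that no feature detects, as in the interior problem of tomography [10]. Choose a continuous $G$ on $[1/2,1]$ with $\int G(t)\,dt=\int tG(t)\,dt=0$ and $\int G(t)t^{-1}dt>0$. Put
$$v(x)=\int_{1/2}^1G(t)(t^2-|x|^2)^{-1/2}\mathbf 1_{|x|<t}\,dt.$$
For $|b|\le1/2$, the kernel has integral $\pi(t-b)$ over a half-plane $\alpha\cdot x\ge b$. Hence $v\perp\mathcal H$. The function $v$ is bounded, and it is continuous and positive near $0$. Scale it so that $|v|\le1/8$, and choose $\beta>0$ and $s\in(0,1/4)$ with $v\ge2\beta$ on $|x|\le2s$.

Define $\rho$ by taking $\eta=-\beta$ on $|x|\le s$, $\eta=0$ on $s<|x|<2s$, and $\eta=1/2$ elsewhere. Any smooth function with values in $[-1,1]$ that equals $-1$ on the first region and $1$ on the third minimizes $\mathcal E$.

At the prediction $1$, the conditional hinge risk has left slope $-\eta\le v-\beta$ and right slope $(1-\eta)/2\ge v+\beta$. Two opposite features with threshold $0$ sum to $1$ almost everywhere, so $1\in\mathcal H$. Convexity and $v\perp\mathcal H$ give
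$$\mathcal E(f)-\mathcal E(1)\ge\beta\|f-1\|_1\qquad(f\in\mathcal H).\tag{E1}$$

Next, each $f\in\mathcal H$ is piecewise constant, with a constant jump $a_L$ across each distinct line $L=\{\alpha_j\cdot x=b_k\}$. Consider the unit segment of $L$ centered at its point nearest the origin. If $\alpha_i$ is not normal to $L$, then on this segment $\alpha_i\cdot x$ runs linearly over an interval of length at least $h$. It lies within $2\delta$ of $h\mathbb Z$ on a fraction at most $8\delta/h$ of the segment.

With $\delta=h^2/16$, at least half of the segment is therefore farther than $2\delta$ from all other lines. The normal segments of half-length $\delta$ through these points lie in $X$ and are disjoint for different $L$. On each of them, $\int|f|\ge\delta|a_L|$. It follows that
$$\|f\|_\infty\le\|f\|_1+\sum_L|a_L|\le C\ell^2\|f\|_1.\tag{E2}$$

Finally, the relative form of (C3), proved in [19], states that
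$$\mathbf P\Big[\nu(A)-\nu_m(A)>t\sqrt{\nu(A)}\text{ for some }A\Big]\le4(2m+1)^{N+1}e^{-mt^2/4}.$$
The right side tends to $0$ for $t=C\ell^{-3/2}$ with $C$ large. Integrate over the level sets of the hinge loss, and use the Cauchy–Schwarz inequality and (E2). With probability tending to $1$, all $f\in\mathcal H$ then satisfy
$$\mathcal E(f)-\mathcal E_D(f)\le C\ell^{-3/2}\sqrt{(1+\|f\|_\infty)\,\mathcal E(f)}\le C\ell^{-1/2}(1+\|f\|_1).$$
Since $\mathcal E_D(f_D)\le\mathcal E_D(1)$ almost surely, (E1) gives
$$\beta\|f_D-1\|_1\le C\ell^{-1/2}\big(2+\|f_D-1\|_1\big)+\mathcal E_D(1)-\mathcal E(1).$$
Hence $\|f_D-1\|_1\to0$ in probability, and the excess misclassification error tends to $\beta s^2>0$. ∎

**References**

1 S. Yu, Z. Han, Y. Tang, C. Wu. Neural network equivalent model for highly efficient massive data classification. Science China Information Sciences, doi:10.1007/s11432-020-3113-4, supplementary file.

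2 J. Fang, S. Lin, Z. Xu. Learning through deterministic assignment of hidden parameters. IEEE Transactions on Cybernetics, 2020, 50(5): 2321-2334.

3 J. Zeng, M. Wu, S. Lin, D. Zhou. Fast polynomial kernel classification for massive data. arXiv:1911.10558, 2019.

4 P. Petrushev. Approximation by ridge functions and neural networks. SIAM Journal on Mathematical Analysis, 1998, 30(1): 155-189.

5 J. Li, T. Mao, J. Xu. Sharp Sobolev approximation on general domains by linearized shallow networks with analytic activations. arXiv:2608.18520, 2026.

6 X. Liu, T. Mao, J. Xu. Integral representations of Sobolev spaces via ReLU$^k$ activation function and optimal error estimates for linearized networks. arXiv:2505.00351, 2025.

7 Z. Fu, Y. Wang. Optimal Sobolev approximation by deterministic and random shallow sigmoidal networks. arXiv:2608.19797, 2026.

8 R. Bi, W. Deng. Fully deterministic shallow neural networks with localized activations: construction and optimal Sobolev approximation. arXiv:2610.09338, 2026.

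9 G. Cybenko. Approximation by superpositions of a sigmoidal function. Mathematics of Control, Signals and Systems, 1989, 2: 303-314.

10 F. Natterer. The Mathematics of Computerized Tomography. Teubner and Wiley, 1986.

11 T. Mao, J. W. Siegel, J. Xu. Approximation rates for shallow ReLU$^k$ neural networks on Sobolev spaces via the Radon transform. arXiv:2408.10996, 2024.

12 H. Triebel. Theory of Function Spaces. Birkhäuser, 1983.

13 H. Wendland, C. Rieger. Approximate interpolation with applications to selecting smoothing parameters. Numerische Mathematik, 2005, 101: 729-748.

14 T. Zhang. Statistical behavior and consistency of classification methods based on convex risk minimization. The Annals of Statistics, 2004, 32(1): 56-85.

15 L. Devroye, L. Györfi, G. Lugosi. A Probabilistic Theory of Pattern Recognition. Springer, 1996.

16 D. P. Hardin, E. B. Saff, J. T. Whitehouse. Quasi-uniformity of minimal weighted energy points on compact metric spaces. arXiv:1104.2911, 2011.

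17 A. B. J. Kuijlaars, E. B. Saff, X. Sun. On separation of minimal Riesz energy points on spheres in Euclidean spaces. arXiv:math-ph/0503063, 2005.

18 S. V. Borodachov, D. P. Hardin, E. B. Saff. Discrete Energy on Rectifiable Sets. Springer, 2019.

19 M. Anthony, J. Shawe-Taylor. A result of Vapnik with applications. Discrete Applied Mathematics, 1993, 47: 207-217.
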